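# Online Learning of Assignments Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

How much better can we do when each ad slot has only a few candidates? Can a learner collect this gain if it sees only the value of what it displays? Golovin, Krause and Streeter showed how to learn assignments under a sequence of monotone submodular rewards, with a performance ratio that converges to $1-1/e$. We show that with at most $m$ items per position the right constant is $\rho_m=1-(1-1/m)^m$, which exceeds $1-1/e$ for every $m$. Our algorithm is efficient and evaluates only feasible assignments. Its regret against $\rho_m$ times the optimum is bounded independently of the number of rounds, even with bandit feedback. A known lower bound shows that $\rho_m$ is optimal for every integer $m\ge2$. The same guarantees hold for any matroid whose ground set can be covered by $m$ independent sets.

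## 1 Introduction

Suppose that a web page has $K$ slots, each with a short list of candidate ads. Whenever a user arrives we fill the slots and collect a reward. Similar ads compete for the same attention, so we model the reward as a monotone submodular function of the displayed set, and we let this function change arbitrarily from one user to the next. Golovin, Krause and Streeter [9] introduced this *online assignment learning* problem. Their main result [9, Theorem 6] gives an algorithm whose reward over $T$ rounds approaches a $1-1/e$ fraction of the reward of the best fixed assignment.

Later work has accelerated the convergence and extended it to matroids, while keeping the target $1-1/e$ [10, 12, 16, 20, 21]. Yet the hardness result behind this target needs an unbounded number of items per position. With $m$ items per position it only excludes constants above

$$\rho_m:=1-\left(1-\frac1m\right)^m .$$

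For example, $\rho_2=0.75$, $\rho_3\approx0.704$ and $\rho_6\approx0.665$, whereas $1-1/e\approx0.632$. Feldman, Naor and Schwartz [5] attain $\rho_m$ offline. Their algorithm knows the function in advance and evaluates it on infeasible sets, and a learner can do neither.

We attain $\rho_m$ online. The table compares our bounds with earlier ones, where $n$ is the total number of items.

| | Constraint | Ratio | Regret, full information | Regret, bandit feedback |
|---|---|---|---|---|
| [9] | assignments | $1-1/e$ | $\tilde O(K^{3/2}T^{3/4})$ | $\mathrm{poly}(n)\,T^{4/5}$ |
| [12], with infeasible queries | matroids | $1-1/e-\varepsilon$ | $O(\sqrt{KT\log(n/K)})$ | |
| [21], [16] | matroids | $1-1/e$ | | $\tilde O((nK^2)^{1/3}T^{2/3})$ |
| This paper | matroids | $\rho_m$ | $O(\min\{\sqrt{KT\log m},\,K^2\log m\})$ | $\tilde O(\min\{(nK^2)^{1/3}T^{2/3},\,n^2K^4\})$ |

We contribute (*i*) a random walk on feasible sets, TILTEDWALK, whose shortfall from $\rho_m$ times the optimum is bounded by a linear function that feasible queries can estimate, (*ii*) an online algorithm, TWBANDIT, with the guarantees in the last row of the table, and (*iii*) as a consequence, an offline $\rho_m$-approximation for matroids that never evaluates an infeasible set.

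## 2 The assignment learning problem with bounded width

We are given a set $\mathcal V$ of $n$ items and a family $\mathcal P$ of feasible subsets. In the assignment problem, $\mathcal V$ is a disjoint union $P_1\cup\dots\cup P_K$, and a set is feasible if it has at most one item from each $P_k$. More generally, we let $\mathcal M=(\mathcal V,\mathcal P)$ be any loopless matroid of rank $K\ge1$, given by an independence oracle, with rank function $r$. Throughout, $m\ge2$ is a real number such that

$$|X|\le m\cdot r(X)\qquad\text{for all }X\subseteq\mathcal V. \tag{2.1}$$

We then say that $\mathcal M$ has *width* at most $m$. This holds whenever $\mathcal V$ is a union of $m$ feasible sets. For assignments it says that $|P_k|\le m$ for all $k$.

We write $S+i$ and $S-i$ for adding and removing an item. The symbol $\bot$ stands for "no item", so $S+\bot=S-\bot=S$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. Running times are in expectation and count oracle calls and operations on real numbers.

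**The Offline Problem.** A function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ is *monotone* if $f(S)\le f(S')$ whenever $S\subseteq S'$. It is *submodular* if $f(S+i)-f(S)\ge f(S'+i)-f(S')$ whenever $S\subseteq S'$ and $i\notin S'$. The offline task is to maximize such a function over $\mathcal P$. Dividing $K$ goods among $m$ players with submodular valuations is an assignment problem with one position per good and one item per player. The lower bound for that problem therefore reads as follows.

**Theorem 1** ([13]; see also [19]). *Fix an integer $m\ge2$ and $\varepsilon>0$. A possibly randomized algorithm that achieves the ratio $\rho_m+\varepsilon$ on all assignment instances with $m$ items per position needs exponentially many evaluations of $f$ as $K\to\infty$, even if it may evaluate infeasible sets.*

**The Online Problem.** An adversary fixes nonnegative monotone submodular functions $f_1,\dots,f_T$ in advance, with values at most $1$ on feasible sets. On round $t$ the learner selects $S_t\in\mathcal P$ and earns $f_t(S_t)$. With *bandit feedback* it observes only this number. With *full-information feedback* it may then evaluate $f_t$ on feasible sets of its choice. Let $\mathsf{OPT}=\max_{S\in\mathcal P}\sum_tf_t(S)$. The *$\alpha$-regret* of the learner is

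$$\alpha\cdot\mathsf{OPT}-\mathbb E\left[\sum_{t=1}^Tf_t(S_t)\right].$$

**Subsumed Models.** Besides ad allocation and ranking as in [9], the model includes repeated welfare maximization with $m$ players when only the total welfare is observed. It includes choosing $K$ out of $n$ items, with $m=\max\{2,n/K\}$. It also includes choosing a forest in a simple planar graph, where $m=3$ and the ratio is $19/27$ regardless of the size of the graph.

## 3 A feasible walk for the offline problem

In this section $\mathcal N$ is a loopless matroid of rank at most $K$, with rank function $r_{\mathcal N}$, and $\mathrm{conv}(\mathcal N)$ is the convex hull of the indicator vectors of its independent sets. The reader may take $\mathcal N=\mathcal M$ until §3.3, where we also need contractions of $\mathcal M$. Those need not satisfy (2.1).

### 3.1 Exchanges and the balanced point

Our walk changes one item at a time. Given two assignments $A$ and $B$, there are $K$ natural moves: the $k$th gives position $k$ the content it has in $B$. The following standard lemma is the analogue for matroids.

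**Lemma 2.** *For independent sets $A$ and $B$ of $\mathcal N$, one can compute in polynomial time a list of $K$ moves $(a_k,b_k)\in(A\cup\{\bot\})\times(B\cup\{\bot\})$ with these properties:*

1. *Each item of $A$ equals $a_k$ for exactly one $k$, and each item of $B$ equals $b_k$ for exactly one $k$.*
2. *Each item of $A\cap B$ is paired with itself.*
3. *Each set $A-a_k+b_k$ is independent.*

Appendix A derives this from Brualdi's theorem. We fix a deterministic rule for computing the list, and call it the *exchange list* of $(A,B)$.

We use two more classical facts. First, any point of $\mathrm{conv}(\mathcal N)$ can be written in polynomial time as a convex combination of independent sets [4]. Second, let $u$ be the point of minimum Euclidean norm in the convex hull of the bases, which we call the *balanced point*. It is computable in polynomial time, and its lower level sets are tight [7]:

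$$u(L_\tau)=r_{\mathcal N}(L_\tau)\quad\text{for every }\tau,\qquad\text{where }L_\tau=\{i:u_i\le\tau\}. \tag{3.1}$$

For assignments, $u_i=1/|P_k|$ when $i\in P_k$. In general, applying (3.1) to the smallest nonempty level set $L$ gives $\min_iu_i=r_{\mathcal N}(L)/|L|>0$. Define

$$c_i=\min\{u_i,1/m\},\qquad \Delta_i=1/m-c_i .$$

When $\mathcal N=\mathcal M$, condition (2.1) implies that $c_i=1/m$ and $\Delta_i=0$ for all $i$.

### 3.2 A walk with optimal approximation ratio

The walk is steered by a point $y\in\mathrm{conv}(\mathcal N)$, which §4 will learn. It runs on a clock $s\in[0,1]$, and at time $s$ it draws new items from a mixture of $y$ and $u$. Define

$$p(s)=1-\frac{1-s}m,\qquad p_i(s)=1-(1-s)c_i,\qquad \ell_i(s)=-\ln p_i(s),$$

$$z_i(s)=(1-\ell_i(s))\,y_i+\ell_i(s)\,u_i .$$

We have $\frac12\le p\le p_i\le1$, so $0\le\ell_i<1$ and $0\le z_i\le1$. Moreover $z_i(s)>0$ for $s<1$.

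We need a distribution $\mathcal D_s$ on independent sets with marginals $z(s)$. Fix decompositions of $y$ and $u$ into independent sets. Independently draw $Y$ and $U$ from these decompositions, and $\xi$ uniformly from $[0,1]$. Let $L=\{i:\ell_i(s)\le\xi\}$, and let $\mathcal D_s$ be the law of

$$B=(Y\cap L)\cup(U\setminus L).$$

Then $\mathbb P[i\in B]=z_i(s)$. Since $\ell_i(s)$ is a nondecreasing function of $u_i$, the set $L$ is a lower level set of $u$. By (3.1), $|U\cap L|=r_{\mathcal N}(L)$ with probability one. Hence $U\setminus L$ is independent in the contraction $\mathcal N/L$, and $B$ is independent in $\mathcal N$. The distribution $\mathcal D_s$ has an explicit support of polynomial size, and its probabilities are continuous in $s$.

---

**Algorithm:** TILTEDWALK

**Input**: matroid $\mathcal N$, point $y\in\mathrm{conv}(\mathcal N)$, starting time $\delta\in(0,1)$

1. **set** $A:=\emptyset$.
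2. **for each** point $s$ of a Poisson process with intensity $K/s$ on $[\delta,1]$, in increasing order, **do**
   - draw $B\sim\mathcal D_s$;
   - choose a move $(a,b)$ uniformly from the exchange list of $(A,B)$;
   - **set** $A:=A-a+b$.
3. **return** $A$.

---

The walk makes $K\ln(1/\delta)$ moves in expectation and never evaluates the objective. Let $A_s$ be its state at time $s$.

With $y$ in place of $z(s)$, this is essentially the Poisson walk of Ganz Rozenman *et al.* [8] in the form used by Wan and Zhang [21]. Their analysis follows a random subset of $A_s$ that retains every item with probability $s$, and it yields $1-1/e$. To do better we use the principle of [5]: proposing an item that is already present should not use up capacity. The difficulty in a general matroid is that the presence of an item is correlated with its marginal value. We therefore give each item its own retention probability, chosen so that the saving appears in every state of the walk separately. Define

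$$q_i(s)=1-\int_s^1z_i(s')\,ds',\qquad \theta_i(s)=\frac s{q_i(s)},\qquad \lambda_i(s)=\frac{z_i(s)}{q_i(s)}$$

for $s\in[\delta,1]$. Since $z_i\le1$, we have $q_i(s)\ge s$, and so $\theta_i(s)\in(0,1]$. Also $\theta_i(1)=1$. The *thinning* of a set at time $s$ retains each of its items $i$ independently with probability $\theta_i(s)$.

A *probe* of item $i$ at time $s\in[\delta,1)$ is a pair of sets $(R^-,R^+)$, generated as follows. Run the walk until time $s$, and let $R$ be a thinning of $A_s$.

- If $i\in A_s$, set $R^-=R$.
- If $i\notin A_s$, draw a fresh $B\sim\mathcal D_s$ conditioned on $i\in B$. Find the move $(a,i)$ in the exchange list of $(A_s,B)$, and set $R^-=R-a$.

In both cases set $R^+=R^-+i$. Both sets are independent, because $R^+\subseteq A_s$ in the first case and $R^+\subseteq A_s-a+i$ in the second.

For a nonnegative monotone submodular function $f$ on the items of $\mathcal N$, define

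$$\phi(s)=\mathbb E[f(R)],\qquad \mu_i(s)=\mathbb E[f(R^+)-f(R^-)],$$

$$v=\phi(1)=\mathbb E[f(A_1)],\qquad w_i=\int_\delta^1\frac{p(s)^m}{p_i(s)}\,\mu_i(s)\,ds .$$

Thus $v$ is the expected value of the output, and each $w_i$ can be estimated by evaluating $f$ on independent sets.

**Theorem 3.** *Let $\beta=1-p(\delta)^m$. Then $\beta\ge\rho_m-\delta$ and $1-\beta\ge\frac14$. For every independent set $O$ of $\mathcal N$,*

$$v\ \ge\ \beta f(O)+(1-\beta)f(\emptyset)-\frac12\sum_{i\in O}\Delta_i\big(f(\{i\})-f(\emptyset)\big)-\langle w,\mathbf 1_O-y\rangle . \tag{3.2}$$

*Furthermore,*

$$\langle w,y\rangle+\int_\delta^1p(s)^{m-1}\phi(s)\,ds\ \le\ v . \tag{3.3}$$

For $\mathcal N=\mathcal M$, inequality (3.2) gives $v\ge(\rho_m-\delta)f(O)-\langle w,\mathbf 1_O-y\rangle$, and the last term is the regret of $y$ for a linear reward. The proof rests on two lemmas. Lemma 4 shows that $\phi$ grows as if each item $i$ were offered at rate $\lambda_i$. Lemma 5 shows that mixing with $u$ makes this rate at least $y_i/p_i$. The speedup by $1/p_i$ is what raises the ratio.

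**Lemma 4.** *The function $\phi$ is continuously differentiable on $[\delta,1]$, and $\phi'(s)=\sum_i\lambda_i(s)\mu_i(s)$ for $s\in[\delta,1)$.*

*Proof.* Let $\Phi(s,A)$ be the expected value of $f$ on a thinning of $A$ at time $s$, so that $\phi(s)=\mathbb E[\Phi(s,A_s)]$. The walk is a Markov chain on finitely many states, with rates that are continuous in $s$, and $\Phi$ is continuously differentiable in $s$. By the forward equation, $\phi$ is continuously differentiable and $\phi'(s)=\mathbb E[\Gamma(s,A_s)]$, where

$$\Gamma(s,A)=\partial_s\Phi(s,A)+\frac1s\,\mathbb E_{B\sim\mathcal D_s}\left[\sum_{k=1}^K\big(\Phi(s,A-a_k+b_k)-\Phi(s,A)\big)\right].$$

Fix $s$ and $A$. For a set $I$ and an item $i\notin I$, let $d_i(I)$ be the expected marginal value of $i$ with respect to a thinning of $I$. Then $\Phi(s,I+i)=\Phi(s,I)+\theta_id_i(I)$. Since $q_i'=z_i$, we have $\theta_i'=\theta_i/s-\lambda_i\theta_i$, and therefore

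$$\partial_s\Phi(s,A)=\sum_{i\in A}\left(\frac{\theta_i}s-\lambda_i\theta_i\right)d_i(A-i). \tag{3.4}$$

By Lemma 2, every move $(a,b)$ satisfies $b\notin A-a$. It thus changes $\Phi$ by $\theta_bd_b(A-a)-\theta_ad_a(A-a)$, where a term indexed by $\bot$ is zero. For $i\in B$, let $a(i)$ be the partner of $i$ in the exchange list. Each item of $A$ is removed by exactly one move, and each item of $B$ is inserted by exactly one. Hence the second term of $\Gamma$ equals

$$\sum_i\frac{z_i\theta_i}s\,\mathbb E\big[d_i(A-a(i))\mid i\in B\big]-\sum_{i\in A}\frac{\theta_i}s\,d_i(A-i). \tag{3.5}$$

We add (3.4) and (3.5), using that $z_i\theta_i/s=\lambda_i$ and that $a(i)=i$ for $i\in A\cap B$. This gives

$$\Gamma(s,A)=\sum_{i\in A}\lambda_i(1-\theta_i)\,d_i(A-i)+\sum_{i\notin A}\lambda_i\,\mathbb E\big[d_i(A-a(i))\mid i\in B\big].$$

Now consider a probe of $i$, conditioned on $A_s=A$. If $i\in A$, the difference $f(R^+)-f(R^-)$ vanishes when $i$ is retained, so its mean is $(1-\theta_i)d_i(A-i)$. If $i\notin A$, then $R^-$ is a thinning of $A-a(i)$, so the mean is $\mathbb E[d_i(A-a(i))\mid i\in B]$. These are the coefficients of $\lambda_i$ above. Averaging over $A_s$ proves the lemma. □

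**Lemma 5.** *For every item $i$ and every $s\in[\delta,1]$, we have $\lambda_i(s)\ge y_i/p_i(s)$.*

*Proof.* Let $h=y_i-c_i$, and define

$$\tilde z=y_i+h\ln p_i,\qquad \tilde q=p_i\left(1+\frac h{c_i}\ln p_i\right).$$

Then $\tilde z=(1-\ell_i)y_i+\ell_ic_i\le z_i$, because $c_i\le u_i$. Since $p_i'=c_i$, we have $\tilde q'=\tilde z$, and also $\tilde q(1)=1$. It follows that $\tilde q(s)=1-\int_s^1\tilde z\ge q_i(s)$. Therefore

$$p_iz_i-y_iq_i\ \ge\ p_i\tilde z-y_i\tilde q\ =\ p_ih\left(1-\frac{y_i}{c_i}\right)\ln p_i\ =\ \frac{p_ih^2\ell_i}{c_i}\ \ge\ 0 .$$

Dividing by $p_iq_i>0$ finishes the proof. □

*Proof of Theorem 3.* We have $p(0)^m=1-\rho_m\ge\frac14$ and $(p^m)'=p^{m-1}\in[0,1]$. This gives both bounds on $\beta$, as well as $\int_\delta^1p^{m-1}ds=\beta$.

Monotonicity gives $\mu_i\ge0$. By Lemmas 4 and 5,

$$(p^m\phi)'\ \ge\ p^{m-1}\phi+\sum_iy_i\frac{p^m}{p_i}\mu_i .$$

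Integrating over $[\delta,1]$, with $\phi(\delta)=f(\emptyset)$, we obtain

$$v\ \ge\ (1-\beta)f(\emptyset)+\int_\delta^1p^{m-1}\phi\,ds+\langle w,y\rangle . \tag{3.6}$$

This implies (3.3).

In a probe of $i$, either $R^-=R$, or $R^-\subseteq R$ and $i\notin R$. By submodularity and monotonicity,

$$\mathbb E[f(R+i)-f(R)]\ \le\ \mu_i\ \le\ f(\{i\})-f(\emptyset).$$

The law of $R$ does not depend on $i$, so the left inequality yields

$$\sum_{i\in O}\mu_i\ \ge\ \mathbb E[f(R\cup O)-f(R)]\ \ge\ f(O)-\phi .$$

Next, since $p_i-p=(1-s)\Delta_i$ and $p^{m-1}/p_i\le p^{m-2}\le1$,

$$\frac{p^m}{p_i}=p^{m-1}-\frac{p^{m-1}}{p_i}(1-s)\Delta_i\ \ge\ p^{m-1}-(1-s)\Delta_i .$$

Multiplying by $\mu_i$, summing over $i\in O$ and integrating, we get

$$w(O)\ \ge\ \beta f(O)-\int_\delta^1p^{m-1}\phi\,ds-\frac12\sum_{i\in O}\Delta_i\big(f(\{i\})-f(\emptyset)\big).$$

Adding this to (3.6) gives (3.2). □

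### 3.3 Anchoring the walk

A ratio slightly above $\rho_m$ will let the learner pay for exploration out of the surplus. We obtain one by guessing an item of the optimum, as in partial enumeration [3]. Fixing an item can nearly double the width of a matroid, which is why Theorem 3 allows $\Delta_i>0$. We show that the resulting loss is at most half of the gain.

For an *anchor* $j\in\mathcal V$, let $\mathcal M_j$ be the contraction $\mathcal M/j$ with its loops deleted. Its independent sets are the sets $S\not\ni j$ with $S+j\in\mathcal P$, and its rank function is $r_j(X)=r(X+j)-1$. We also allow the empty anchor, with $\mathcal M_\bot=\mathcal M$. We use two choices for the set $J$ of anchors, with target ratios

$$\alpha_J=\rho_m\quad\text{if }J=\{\bot\},\qquad\qquad \alpha_J=\rho_m+\frac1{8K}\quad\text{if }J=\mathcal V .$$

**Lemma 6.** *For either choice of $J$ and any sequence $f_1,\dots,f_T$, there are an anchor $j\in J$ and an independent set $O$ of $\mathcal M_j$ with the following property. Take any $y_1,\dots,y_T\in\mathrm{conv}(\mathcal M_j)$, and let $v_t$ and $w_t$ be the quantities of §3.2 for the matroid $\mathcal M_j$, the point $y_t$ and the function $S\mapsto f_t(S+j)$. Then*

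$$\sum_{t=1}^Tv_t\ \ge\ (\alpha_J-\delta)\,\mathsf{OPT}-\sum_{t=1}^T\langle w_t,\mathbf 1_O-y_t\rangle .$$

*Proof.* Let $\bar f=\sum_tf_t$, and let $S^*$ be a base with $\bar f(S^*)=\mathsf{OPT}$. If $J=\{\bot\}$, take $O=S^*$ and sum (3.2) over $t$, recalling that all $\Delta_i$ vanish.

If $J=\mathcal V$, let $j$ maximize $\bar f(\{j\})$ over $S^*$, and take $O=S^*-j$. Nonnegative submodular functions are subadditive. Hence $\bar f(\{j\})\ge\mathsf{OPT}/K$, and $\bar f(\{i,j\})-\bar f(\{j\})\le\bar f(\{i\})\le\bar f(\{j\})$ for $i\in O$. Summing (3.2) over $t$ therefore gives

$$\sum_tv_t\ \ge\ (\rho_m-\delta)\,\mathsf{OPT}+\left(\frac14-\frac{\Delta(O)}2\right)\bar f(\{j\})-\sum_t\langle w_t,\mathbf 1_O-y_t\rangle .$$

It remains to show that $\Delta(O)\le\frac14$. Let $u$ be the balanced point of $\mathcal M_j$, so that $\Delta_i=\int_0^{1/m}\mathbf 1[i\in L_\tau]\,d\tau$. Since $O$ is independent, (3.1) gives $|O\cap L_\tau|\le u(L_\tau)$. Thus

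$$\Delta(O)\ \le\ \int_0^{1/m}u(L_\tau)\,d\tau\ =\ \sum_iu_i\Delta_i\ \le\ \frac1m\sum_i\Delta_i .$$

Let $L=L_{1/m}$. By (3.1), $\sum_i\Delta_i=|L|/m-r_j(L)$. Applying (2.1) to $L+j$ gives $|L|+1\le m(r_j(L)+1)$, so this sum is at most $1-1/m$. We conclude that $\Delta(O)\le\frac1m(1-\frac1m)\le\frac14$. □

## 4 An algorithm for online learning of assignments

Lemma 6 leaves two things to learn: a steering point for each anchor, and the anchor itself. Both are linear problems, and we solve both by multiplicative updates. For a convex set $\mathcal X\subseteq\mathbb R_{\ge0}^d$, a positive point $x\in\mathcal X$ and a reward vector $g$, let

$$\mathsf{update}_{\mathcal X}(x,g)=\arg\min_{x'\in\mathcal X}D(x'\,\|\,\tilde x),\qquad\text{where }\tilde x_i=x_i\exp(\eta g_i).$$

Here $\eta$ is a step size and $D(x'\|x)=\sum_i\big(x_i'\ln(x_i'/x_i)-x_i'+x_i\big)$. On a simplex the minimization is a normalization. For assignments it rescales each position whose total weight exceeds $1$. On a general matroid polytope it is a separable convex problem that can be solved in polynomial time [11].

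We write $\kappa_i^j(s)=(1-\delta)p(s)^m/p_i(s)\in[0,1]$, where $p_i$ is computed in $\mathcal M_j$.

---

**Algorithm:** TWBANDIT (full-information version)

**Input**: matroid $\mathcal M$, width $m$, anchor set $J\in\{\{\bot\},\mathcal V\}$, parameter $\varepsilon\in(0,\frac12]$

1. **set** $\delta:=\varepsilon$ and $\eta:=\varepsilon$. Let $\pi_1$ be uniform on $J$. For each $j\in J$, let $y_1^j$ equal $\frac1{2m}$ on every item of $\mathcal M_j$.
2. **for** $t$ **from** $1$ **to** $T$ **do**
   - draw $j\sim\pi_t$ and select $S_t:=\text{TILTEDWALK}(\mathcal M_j,y_t^j,\delta)+j$;
   - **for each** $j\in J$, using fresh runs of the walk on $(\mathcal M_j,y_t^j,\delta)$, **do**
     - draw an output $A$ and **set** $\hat v_t^j:=f_t(A+j)$;
     - **for each** item $i$ of $\mathcal M_j$, draw $s$ uniformly from $[\delta,1)$, draw a probe of $i$ at time $s$, and **set** $\hat w_{t,i}^j:=\kappa_i^j(s)\big(f_t(R^++j)-f_t(R^-+j)\big)$;
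   - **set** $y_{t+1}^j:=\mathsf{update}_{\mathrm{conv}(\mathcal M_j)}(y_t^j,\hat w_t^j)$ for each $j\in J$;
   - **set** $\pi_{t+1}:=\mathsf{update}_{\text{simplex}}(\pi_t,\hat v_t)$.

---

**Learning from bandit feedback.** The updates use at most $2n+1$ evaluations per anchor. We index them by the *experiments* $(j,\text{value})$ and $(j,i,\pm)$, for $j\in J$ and $i\in\mathcal V$. Each evaluation is of a feasible set, so the learner can perform it by selecting that set. Let $G=|J|(2n+1)/\varepsilon$, and change the step size to $\eta=\varepsilon/(2KG)$.

With probability $1-\varepsilon$ the learner selects $S_t$ as above. Otherwise it performs one uniformly random experiment, so that each experiment has probability $1/G$.

- For $(j,\text{value})$, it selects $S_t=A+j$ and sets $\hat v_t^j=Gf_t(S_t)$.
- For $(j,i,\pm)$, it selects $S_t=R^\pm+j$ and sets $\hat w_{t,i}^j=\pm G\kappa_i^j(s)f_t(S_t)$. If $i$ is not an item of $\mathcal M_j$, it selects $\emptyset$ instead.

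Here $A$, $s$ and $R^\pm$ are drawn as in the full-information version. Every estimate that is not set on a round is zero.

In both models a round takes time polynomial in $n$ and $\log(1/\varepsilon)$. Our main result is the following.

**Theorem 7.** *On any matroid of width at most $m$, and in particular for assignments with at most $m$ items per position, TWBANDIT satisfies*

$$\mathbb E\left[\sum_{t=1}^Tf_t(S_t)\right]\ \ge\ (\alpha_J-4\varepsilon)\cdot\mathsf{OPT}-\mathcal R,$$

*where $\mathcal R=2K\ln(4m)/\varepsilon$ with full-information feedback, and $\mathcal R=12\,|J|\,nK^2\ln(4m)/\varepsilon^2$ with bandit feedback.*

The term $\mathcal R$ does not involve $T$ because (3.3) bounds the second moments of the estimates by a multiple of the walk's own expected reward. The error of the updates is then a small fraction of what the walk earns. Appendix A contains the proof.

**Corollary 8.**

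*(a) With $J=\mathcal V$ and $\varepsilon=1/(64K)$, for every $T$,*

$$\mathbb E\left[\sum_{t=1}^Tf_t(S_t)\right]\ \ge\ \left(\rho_m+\frac1{16K}\right)\mathsf{OPT}-\mathcal R,$$

*where $\mathcal R=128K^2\ln(4m)$ with full information and $\mathcal R=O(n^2K^4\log m)$ with bandit feedback.*

*(b) With $J=\{\bot\}$ and $\varepsilon$ tuned to $T$, the $\rho_m$-regret is $O(\sqrt{KT\log m})$ with full information and $O\big((nK^2\log m)^{1/3}T^{2/3}\big)$ with bandit feedback.*

*Proof.* Part (a) follows by substitution. For (b), use $\mathsf{OPT}\le T$ and take $\varepsilon=(K\ln(4m)/T)^{1/2}$ or $\varepsilon=(nK^2\ln(4m)/T)^{1/3}$, respectively. If this value exceeds $\frac12$, the claim follows from the trivial regret bound $T$. □

**Back to the offline problem.** Repeating a single function turns TWBANDIT into an approximation algorithm.

**Corollary 9.** *On matroids of width at most $m$, there is a randomized polynomial-time algorithm that evaluates $f$ only on feasible sets and returns $S\in\mathcal P$ with $\mathbb E[f(S)]\ge\rho_m\max_{S'\in\mathcal P}f(S')$.*

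*Proof.* We may assume that $m\le\max\{2,n\}$, since (2.1) holds for that value and $\rho_m$ decreases in $m$. We may also assume that $f$ is not identically zero. Divide $f$ by $K\max_if(\{i\})$, so that its maximum over $\mathcal P$ lies in $[1/K,1]$. Run the full-information algorithm of Corollary 8(a) on $T=\lceil2048K^4\ln(4m)\rceil$ copies of $f$. Then $\mathsf{OPT}/(16K)\ge T/(16K^2)\ge\mathcal R$, so we can return $S_t$ for a uniformly random $t$. □

**Optimality of the ratio.** Fix an integer $m\ge2$ and constants $\varepsilon,\gamma>0$. Suppose that a learner for assignments with $m$ items per position made polynomially many evaluations per round and had $(\rho_m+\varepsilon)$-regret at most $\mathrm{poly}(K)\,T^{1-\gamma}$. The same reduction, with $T$ polynomial in $K$, would achieve the ratio $\rho_m+\varepsilon/2$ offline with polynomially many evaluations. This contradicts Theorem 1. Hence $\rho_m$ is the largest constant attainable by an efficient learner, in either feedback model.

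## 5 Related Work

The offline ratio $1-1/e$ for matroids is due to Calinescu *et al.* [3]. The *measured continuous greedy* algorithm of Feldman, Naor and Schwartz [5] improves it according to the density of the constraint, and attains $\rho_m$ for welfare maximization with $m$ players. The differential inequality behind Theorem 3 is theirs, up to a change of clock. Filmus, Schwartz and Smal [6] study cardinality constraints that are a constant fraction of $n$. Their algorithm for coverage functions mixes a fractional solution with the uniform one, as our schedule $z(s)$ does. Both papers are offline, and their algorithms for general submodular functions evaluate infeasible sets.

In the online setting, the results of [9] were extended to matroids with full information in [10] and [12]. Wan *et al.* [20] obtained bandit regret of order $T^{2/3}$ for assignments. The work closest to ours is that of Wan and Zhang [21] and of Quinn and Aggarwal [16], who obtain $(1-1/e)$-regret of order $(nK^2)^{1/3}T^{2/3}$ for all matroids with feasible plays. We take the Poisson clock from [8]. From [21] we take the ideas of steering the walk by one learned fractional point and of probing an item after removing its exchange partner. In the terminology of [16], which builds on [15], Theorem 3 is a *feasible linearization*. What we add to this line of work is the time-varying mixture, the retention probabilities that make Lemma 4 an identity, and the control of contraction in Lemma 6.

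Quinn and Aggarwal [16] show in general that a linearization gives horizon-independent regret at any strictly smaller ratio, a phenomenon they trace to [1]. Our proof of Theorem 7 uses this principle. They apply it at $1-1/e$ for cardinality constraints, where Nikolaou and Terzi [14] had obtained regret of order $\sqrt T$.

Online ratios above $1-1/e$ were known for restricted rewards, such as functions of bounded curvature [12] and certain threshold potentials [17]. In addition, a reward on assignments with $m$ items per position is a monotone $m$-submodular function, so the algorithms of [16, 18] attain $m/(2m-1)$. This exceeds $1-1/e$ only for $m=2$, where it equals $2/3$ and $\rho_2=3/4$.

## 6 Conclusions

We showed that the optimal ratio for learning assignments with $m$ items per position is $1-(1-1/m)^m$. It can be reached with bounded regret against a sequence of adversarial rewards, even when the learner observes only the value of the assignment it selects. The algorithm extends to all matroids of width at most $m$. We do not claim that the polynomial dependence of the regret on $n$ and $K$ is optimal, and determining it at the ratio $\rho_m$ remains open.

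## Appendix A: Proofs

*Proof of Lemma 2.* Extend $A$ and $B$ to bases $A'$ and $B'$. Brualdi's theorem [2] gives a bijection $\sigma:A'\to B'$ that fixes $A'\cap B'$ pointwise, such that $A'-a+\sigma(a)$ is a base for every $a\in A'$. It can be found by bipartite matching. List the pairs $(a,\sigma(a))$. Replace the first entry by $\bot$ if it is not in $A$, and the second by $\bot$ if it is not in $B$. Pad the list to length $K$ with copies of $(\bot,\bot)$. The first two properties hold by construction. The third holds because the move that comes from $(a,\sigma(a))$ turns $A$ into a subset of $A'-a+\sigma(a)$. □

The analysis of TWBANDIT needs two more lemmas. The first is the standard second-order bound for multiplicative updates.

**Lemma 10.** *Let $\mathcal X\subseteq\mathbb R^d_{\ge0}$ be compact and convex, let $x_1\in\mathcal X$ be positive, and let $x_{t+1}=\mathsf{update}_{\mathcal X}(x_t,g_t)$, where $\eta|g_{t,i}|\le1$ for all $t$ and $i$. Then for every $x\in\mathcal X$,*

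$$\sum_t\langle g_t,x-x_t\rangle\ \le\ \frac{D(x\|x_1)}\eta+\eta\sum_t\sum_ix_{t,i}\,g_{t,i}^2 .$$

*Proof.* Let $\tilde x_t$ be the point before projection. The Pythagorean inequality for Bregman projections gives

$$D(x\|x_{t+1})\le D(x\|\tilde x_t)=D(x\|x_t)-\eta\langle g_t,x\rangle+\sum_ix_{t,i}\left(e^{\eta g_{t,i}}-1\right).$$

Apply $e^a-1\le a+a^2$, valid for $|a|\le1$. Then sum over $t$ and use $D\ge0$. □

Let $\Lambda=K\ln(4m)$. We check that the starting points of TWBANDIT are admissible and have divergence at most $\Lambda$ to every vertex. A nonempty set $X$ of items of $\mathcal M_j$ has rank $k\ge1$ in $\mathcal M_j$, and (2.1) gives $|X|\le m(k+1)\le2mk$. So $y_1^j$ satisfies all rank inequalities and lies in $\mathrm{conv}(\mathcal M_j)$. Since $n\le mK$, for every independent set $O$ of $\mathcal M_j$ we have

$$D(\mathbf 1_O\|y_1^j)\le K\ln(2m)+\frac n{2m}\le\Lambda,\qquad D(\mathbf 1_{\{j\}}\|\pi_1)=\ln|J|\le\ln(mK)\le\Lambda. \tag{A.1}$$

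The second lemma describes the estimates. Let $\mathbb E_t$ denote expectation conditioned on all rounds before $t$. Let $v_t^j$ and $w_t^j$ be the quantities of §3.2 for $\mathcal M_j$, the point $y_t^j$ and the function $S\mapsto f_t(S+j)$. They are determined by the rounds before $t$. Set $H=1$ with full information and $H=2KG$ with bandit feedback, so that $\eta=\varepsilon/H$ in both models.

**Lemma 11.** *All estimates have absolute value at most $H$. For all $t$ and $j$, we have $\mathbb E_t[\hat v_t^j]=v_t^j$ and $\mathbb E_t[\hat w_t^j]=w_t^j$, and*

$$\mathbb E_t\big[(\hat v_t^j)^2\big]\le Hv_t^j,\qquad \mathbb E_t\Big[\sum_iy_{t,i}^j(\hat w_{t,i}^j)^2\Big]\le Hv_t^j .$$

*Proof.* We drop the indices $t$ and $j$, and write $f$ for $S\mapsto f_t(S+j)$. For $s$ uniform on $[\delta,1)$ and any bounded measurable $\psi$,

$$\mathbb E[\kappa_i(s)\psi(s)]=\int_\delta^1\frac{p^m}{p_i}\,\psi\,ds .$$

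Unbiasedness follows in both models, using in the bandit model that each experiment has probability $1/G$.

With full information, all estimates lie in $[0,1]$, so each second moment is at most the corresponding mean. The claims follow because $\langle w,y\rangle\le v$ by (3.3).

With bandit feedback, all estimates have absolute value at most $G\le H$, and $\mathbb E_t[\hat v^2]\le Gv$. Since $R^-\subseteq R$, a probe of $i$ at time $s$ satisfies

$$\mathbb E[f(R^+)+f(R^-)]=\mu_i(s)+2\,\mathbb E[f(R^-)]\le\mu_i(s)+2\phi(s).$$

The numbers $\kappa_i(s)$ and $f(R^\pm)$ lie in $[0,1]$, and $p^m/p_i\le p^{m-1}$. Hence

$$\mathbb E_t[\hat w_i^2]\ \le\ G\,\mathbb E\big[\kappa_i(s)\big(f(R^+)+f(R^-)\big)\big]\ \le\ G\left(w_i+2\int_\delta^1p^{m-1}\phi\,ds\right).$$

Multiply by $y_i$ and sum over $i$. Since $\sum_iy_i\le K$, inequality (3.3) bounds the result by $2KGv=Hv$. □

*Proof of Theorem 7.* Let $j$ and $O$ be given by Lemma 6. They depend only on $f_1,\dots,f_T$, so they are not random. Define

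$$X=\mathbb E\Big[\sum_tv_t^j\Big],\qquad W=\mathbb E\Big[\sum_t\sum_{j'\in J}\pi_t(j')\,v_t^{j'}\Big],\qquad Z=\frac\Lambda\eta=\frac{H\Lambda}\varepsilon .$$

Since $\eta H=\varepsilon\le1$, Lemma 10 applies to all the updates. Apply it to the sequence $y_t^j$ with comparator $\mathbf 1_O$, and take expectations. By (A.1) and Lemma 11,

$$\mathbb E\Big[\sum_t\langle w_t^j,\mathbf 1_O-y_t^j\rangle\Big]\le Z+\varepsilon X .$$

Lemma 6 holds for every realization of the points $y_t^j$, so

$$(1+\varepsilon)X\ \ge\ (\alpha_J-\varepsilon)\,\mathsf{OPT}-Z .$$

In the same way, Lemma 10 for the sequence $\pi_t$ with comparator $\mathbf 1_{\{j\}}$ gives $X-W\le Z+\varepsilon W$. Combining the two inequalities,

$$(1+\varepsilon)^2W\ \ge\ (\alpha_J-\varepsilon)\,\mathsf{OPT}-(2+\varepsilon)Z .$$

In either model, with probability at least $1-\varepsilon$ the learner selects the anchored output of the walk for an anchor drawn from $\pi_t$. Rewards are nonnegative, so its expected total reward is at least $(1-\varepsilon)W$. We have $(1-\varepsilon)/(1+\varepsilon)^2\ge1-3\varepsilon$ and $(1-\varepsilon)(2+\varepsilon)\le2$, and also $0\le\alpha_J-\varepsilon\le1$. Therefore

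$$\mathbb E\left[\sum_{t=1}^Tf_t(S_t)\right]\ \ge\ (\alpha_J-4\varepsilon)\,\mathsf{OPT}-2Z .$$

With full information, $2Z=2K\ln(4m)/\varepsilon$. With bandit feedback, $H\le6|J|nK/\varepsilon$, so $2Z\le12|J|nK^2\ln(4m)/\varepsilon^2$. □
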